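\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\sffamily Incremental Iterative Regularization, One Epoch at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Rosasco and Villa on least squares learning with the cyclic incremental gradient method and early stopping. Their finite sample bounds are recovered with smaller constants, and their consistency result under a weaker condition on the stopping rule. Convexity reduces the analysis of many epochs to that of a single pass over independent data, which is controlled by a scalar recursion and Markov's inequality. As a by-product, we obtain the sharp capacity independent rate for the excess risk in the attainable case.
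\end{abstract}

\section{Introduction}

A common way to train a linear model is to sweep through the data in a fixed order, take a gradient step at each point, and stop after a suitable number of sweeps, or epochs. That stopping early has a regularizing effect is classical for batch gradient descent, both in inverse problems \cite{Eng96} and in learning \cite{Yao07}. For the incremental method it was proved by Rosasco and Villa \cite{RV15}, whose main theorem is a sharp finite sample bound on the distance between the iterates and the minimal norm solution.

The obstacle is that, from the second epoch on, the current iterate depends on the point about to be processed. In \cite{RV15} an epoch is written as a batch gradient step plus a correction, made of double sums of products of random operators. The corrections are then rearranged until a concentration inequality for martingales in Hilbert spaces \cite{Pin94} applies. We know of no other proof. The later analyses of multiple passes in \cite{LR17,PRB18} draw the points at random with replacement, and the cyclic order is singled out in \cite{LR17} as apparently harder. The gradient concentration approach of \cite{SMR21} concerns the batch method. Stability arguments \cite{HRS16} do extend to the cyclic order \cite{NKK23}, where they bound the expected gap between training and test error rather than the error of the iterates.

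In this paper we prove the theorem without expanding an epoch and without comparing it to a batch step. We restart each epoch from the corresponding iterate of gradient descent on the risk. Since this starting point is deterministic, a restarted epoch is just one pass of stochastic gradient over independent data, and an exponential moment of its error can be bounded in a few lines. The restarted epochs depend strongly on one another, but convexity of the exponential combines their bounds whatever the dependence. No concentration inequality is invoked, and the resulting sample error bound needs no smoothness assumption, so that one estimate serves for consistency and for the attainable and non attainable cases.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the results, a comparison with earlier work and an outline of the proof, which is given in full in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:sharp}, on which nothing else depends, sharpens the bound on the risk.

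\noindent{\bf Notation.} We write $\N^*$ for the positive integers and $I$ for the identity. The symbol $\|\cdot\|$ stands for the norm of a Hilbert space or for the operator norm. Inequalities between random variables hold almost surely.

\section{Setting and Assumptions}\label{sec:setting}

The framework is that of \cite{RV15}. Let $\hh$ be a separable real Hilbert space, and let $\rho$ be a probability measure on $\hh\times\R$ with marginal $\rho_\hh$ on $\hh$. From $n$ independent samples $z_i=(x_i,y_i)$ of $\rho$, we wish to approximately minimize the risk
\[
\EE(w)=\int(\scal{w}{x}-y)^2\,d\rho(x,y),\qquad w\in\hh .
\]
The set $\mathcal O$ of minimizers may be empty. When it is not, $w^\dagger$ denotes its element of least norm.

\begin{ass}\label{ass:bound}
For some $M,\kappa\in\left]0,+\infty\right[$, we have $|y|\le M$ and $\|x\|^2\le\kappa$, $\rho$-almost surely.
\end{ass}

This assumption is in force throughout. Let $\|\cdot\|_\rho$ be the norm of $L^2(\hh,\rho_\hh)$, and define $S\colon\hh\to L^2(\hh,\rho_\hh)$ by $Sw=\scal{w}{\cdot}$. For an orthonormal basis $(b_m)$ of $\hh$ we have $\sum_m\|Sb_m\|_\rho^2=\int\|x\|^2d\rho_\hh\le\kappa$, so $S$ is compact and $\|S\|^2\le\kappa$. Let $L=SS^*$, which is the integral operator with kernel $\scal{x}{x'}$. Let $g_\rho$ be the projection of the regression function $f_\rho(x)=\int y\,d\rho(y|x)$ onto the closure of the range of $S$. By Pythagoras' theorem,
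\begin{equation}\label{eq:excess}
\EE(w)-\inf_\hh\EE=\|Sw-g_\rho\|_\rho^2 .
\end{equation}
Rates are obtained under the usual source condition with exponent $r>0$.

\begin{ass}\label{ass:source}
There exists $g\in L^2(\hh,\rho_\hh)$ such that $g_\rho=L^rg$.
\end{ass}

\subsection{The Incremental Iteration}

\begin{mdframed}
Let $\gamma>0$ and $\eta=\gamma/n$. The step at a point $z=(x,y)$ and the epoch are the maps
\[
F_z(w)=w+\eta\,(y-\scal{w}{x})\,x,\qquad \hat F=F_{z_n}\circ\dots\circ F_{z_1}.
\]
The iterates are $\hat w_0=0$ and $\hat w_{t+1}=\hat F(\hat w_t)$, for $t\in\N$.
\end{mdframed}
This is the algorithm of \cite{RV15}, with the initialization used in its analysis.

\section{Early stopping for the incremental iteration}\label{sec:main}

We begin with convergence, and then turn to finite sample bounds for the iterates and for the risk.

\begin{theorem}\label{thm:cons}
Let Assumption~\ref{ass:bound} hold, let $\gamma\in\left]0,\kappa^{-1}\right]$, and let $t^*\colon\N^*\to\N^*$ satisfy
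\begin{equation}\label{eq:stop}
\lim_{n\to+\infty}t^*(n)=+\infty\quad\text{and}\quad\lim_{n\to+\infty}\frac{t^*(n)\log n}{\sqrt n}=0 .
\end{equation}
\begin{enumerate}
\item Almost surely, $\EE(\hat w_{t^*(n)})\to\inf_\hh\EE$.
\item If $\mathcal O\neq\varnothing$, then almost surely $\|\hat w_{t^*(n)}-w^\dagger\|\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}[A single pass]
The proof allows $\gamma\in\left]0,n\kappa^{-1}\right]$ to depend on $n$, provided \eqref{eq:stop} holds for $\gamma t^*(n)$ in place of $t^*(n)$. For instance, one may take $t^*(n)=1$ and $\gamma=\kappa^{-1}n^\alpha$ with $0<\alpha<1/2$.
\end{remark}

The next statement is the main theorem.

\begin{theorem}[Finite sample bounds in $\hh$]\label{thm:main}
Let Assumption~\ref{ass:bound} hold, let Assumption~\ref{ass:source} hold with $r\in\left]1/2,+\infty\right[$, and let $\gamma\in\left]0,\kappa^{-1}\right]$. Then $\mathcal O\ne\varnothing$. Moreover, let $\delta\in\left]0,1\right[$ and set $C=3M\kappa^{-1/2}\log(6/\delta)$.
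\begin{enumerate}
\item For each $t\in\N^*$, with probability greater than $1-\delta$,
\[
\|\hat w_t-w^\dagger\|\le\frac{C\,t}{\sqrt n}+\Big(\frac{r-1/2}{\gamma t}\Big)^{r-1/2}\|g\|_\rho .
\]
\item If $t^*(n)=\lceil n^{\frac1{2r+1}}\rceil$, then with probability greater than $1-\delta$,
\[
\|\hat w_{t^*(n)}-w^\dagger\|\le\bigg[2C+\Big(\frac{r-1/2}{\gamma}\Big)^{r-1/2}\|g\|_\rho\bigg]n^{-\frac{r-1/2}{2r+1}} .
\]
\end{enumerate}
\end{theorem}

For the risk there is no need to distinguish between $r>1/2$ and $r\le1/2$.

\begin{theorem}[Finite sample bounds for the risk]\label{thm:risk}
Let Assumption~\ref{ass:bound} hold, let Assumption~\ref{ass:source} hold with $r\in\left]0,+\infty\right[$, and let $\gamma\in\left]0,\kappa^{-1}\right]$. Let $\delta\in\left]0,1\right[$ and set $K=3M\log(6/\delta)$.
\begin{enumerate}
\item For each $t\in\N^*$, with probability greater than $1-\delta$,
\[
\EE(\hat w_t)-\inf_\hh\EE\le\frac{2K^2t^2}{n}+2\Big(\frac r{\gamma t}\Big)^{2r}\|g\|_\rho^2 .
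\]
\item If $t^*(n)=\lceil n^{\frac1{2r+2}}\rceil$, then with probability greater than $1-\delta$,
\[
\EE(\hat w_{t^*(n)})-\inf_\hh\EE\le\bigg[8K^2+2\Big(\frac r\gamma\Big)^{2r}\|g\|_\rho^2\bigg]n^{-\frac r{r+1}} .
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion}

These statements imply those of \cite{RV15}. Theorem~3.3 of that paper is Theorem~\ref{thm:main} with both $C$ in (i) and $2C$ in (ii) replaced by the larger constant
\[
32\log(16/\delta)\big(M\kappa^{-1/2}+2M^2\kappa^{-1}+3\|g\|_\rho\kappa^{r-3/2}\big).
\]
Its Theorem~3.4 is the case $r>1/2$ of Theorem~\ref{thm:risk}, with $K$ replaced by
\[
32\log(16/\delta)\big(M+2M^2\kappa^{-1/2}+3\kappa^r\|g\|_\rho\big).
\]
For $r\le1/2$ the rate proved there is $n^{-2r/3}$, which is slower than $n^{-r/(r+1)}$ unless $r=1/2$. Consistency is proved there when $t^*(n)\to+\infty$ and $t^*(n)^3\log n/n\to0$. This forces $t^*(n)\le n^{1/3}$ for large $n$, and hence implies \eqref{eq:stop}. Finally, the question of whether the risk attains the rate $n^{-2r/(2r+1)}$ of the capacity independent lower bounds (see \cite{CDV07}) was left open in \cite{RV15}. Appendix~\ref{sec:sharp} shows that it does for $r\ge1/2$.

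Several ingredients are borrowed. The splitting into sample and approximation error is that of \cite{RV15,Yao07}, and the treatment of the latter is the standard spectral one \cite{Eng96}. The accumulation of errors through nonexpansive maps is also in \cite{RV15}, and underlies \cite{HRS16}. Indeed, the vector $D_s$ below equals the vector $\gamma\zeta_s$ of \cite{RV15}, which is there split into four terms that are estimated separately. Lemma~\ref{lem:walk} is a Bernstein type bound in the spirit of \cite{Pin94}, and related bounds for products of random matrices can be found in \cite{HNTW20}. Its proof uses the function $\exp\sqrt{1+\|\cdot\|^2}$, a familiar Lyapunov function for Markov chains, see e.g. \cite{DM17}. Combining exponential moments by convexity is a standard device, used for instance in \cite{NJLS09}.

Our contribution is the observation that $D_s$, left in one piece, is the error of a single pass and can be bounded directly. This removes the expansion of the epoch, the two correction terms and their martingale decompositions, all concentration bounds for operators, and the spectral estimates of the norm of the expected iterates, that is, STEPS 1, 4 and 5 of \cite{RV15}.

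\subsection{Elements of the proof}

\paragraph{Error decomposition.}
Averaging each step over $\rho$ gives the deterministic sequences
\begin{equation}\label{eq:pop}
v_0=0,\qquad v_{k+1}=\int F_z(v_k)\,d\rho(z),\qquad w_t=v_{nt}.
\end{equation}
By \eqref{eq:excess} and the triangle inequality,
\begin{align}
\EE(\hat w_t)-\inf_\hh\EE&\le2\kappa\|\hat w_t-w_t\|^2+2\|Sw_t-g_\rho\|_\rho^2,\label{eq:decrisk}\\
\|\hat w_t-w^\dagger\|&\le\|\hat w_t-w_t\|+\|w_t-w^\dagger\|\qquad\text{if }\mathcal O\ne\varnothing.\label{eq:decnorm}
\end{align}
We call $\|\hat w_t-w_t\|$ the \emph{sample error}. The last term of each line is an \emph{approximation error}.

\paragraph{Main steps.}
The error of an epoch restarted from $w_s$, and its natural scale, are
\[
D_s=\hat F(w_s)-w_{s+1},\qquad\sigma=\frac{\gamma\sqrt\kappa\,M}{\sqrt n}.
\]
{\bf STEP 1 (Lemma~\ref{lem:det}):} The errors at most add up: $\|\hat w_t-w_t\|\le\sum_{s<t}\|D_s\|$.

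\noindent{\bf STEP 2 (Lemma~\ref{lem:pass}):} One pass concentrates: $\E\exp\big(\|D_s\|/(3\sigma)\big)<6$ if $\kappa\gamma(s+1)\le n$.

\noindent{\bf STEP 3 (Theorem~\ref{thm:sample}):} By convexity, $\|\hat w_t-w_t\|\le3\sigma t\log(6/\delta)$ with probability greater than $1-\delta$.

\noindent{\bf STEP 4 (Lemma~\ref{lem:approx}):} The approximation errors are read off the singular value decomposition of $S$.

\noindent{\bf STEP 5:} The theorems follow from \eqref{eq:decrisk} and \eqref{eq:decnorm}.

\appendix
\section{Proofs}\label{sec:proofs}

In STEPS 1 to 4 the only requirement on the step-size is $\eta\kappa\le1$. Writing $T_xw=\scal wx x$, we then have
\begin{equation}\label{eq:affine}
F_z(u)-F_z(v)=(I-\eta T_x)(u-v),\qquad0\le\eta T_x\le I .
\end{equation}

\subsection{Preliminary Result}

\begin{lemma}\label{lem:walk}
Let $z_1,\dots,z_n$ be independent. For each $i$, let $\xi_i$ be a vector in a separable Hilbert space and $A_i$ a self-adjoint operator on that space, both measurable functions of $z_i$. Suppose that, for some $\tau>0$,
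\[
0\le A_i\le I,\qquad\E\xi_i=0,\qquad\|\xi_i\|\le3\tau,\qquad\E\|\xi_i\|^2\le\tau^2/n .
\]
If $d_0=0$ and $d_i=(I-A_i)d_{i-1}+\xi_i$, then $\E\exp\big(\|d_n\|/(3\tau)\big)<6$.
\end{lemma}

\begin{proof}
By scaling we may take $\tau=1/3$. Write $d=d_{i-1}$. Since $\|A_id\|^2\le\scal d{A_id}$,
\[
\|d_i\|^2-\|d\|^2\le2\scal d{\xi_i-A_id}+2\|\xi_i\|^2+2\|A_id\|^2\le2\scal d{\xi_i}+2\|\xi_i\|^2 .
\]
Set $N_i=\sqrt{1+\|d_i\|^2}$, $U=\scal d{\xi_i}/N_{i-1}$ and $V=\|\xi_i\|^2$. Then $U^2\le V\le1$ and
\[
N_i-N_{i-1}\le\frac{N_i^2-N_{i-1}^2}{2N_{i-1}}\le U+V .
\]
In this range $e^U\le1+U+U^2$ and $e^V-1\le(e-1)V$, so that
\[
e^{U+V}=e^U+e^U(e^V-1)\le1+U+V+e(e-1)V\le1+U+6V .
\]
Given $z_1,\dots,z_{i-1}$, the variable $U$ has mean zero and $V$ has mean at most $1/(9n)$. Hence $\E e^{N_i}\le\big(1+\frac2{3n}\big)\E e^{N_{i-1}}$. As $N_0=1$, we get $\E e^{\|d_n\|}\le\E e^{N_n}\le e^{5/3}<6$.
\end{proof}

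\subsection{Proof of STEP 1}

Along with STEP 1 we record two crude bounds.

\begin{lemma}\label{lem:det}
For all $t,k\in\N$:
\begin{enumerate}
\item $\|\hat w_t-w_t\|\le\sum_{s=0}^{t-1}\|D_s\|$;
\item $\|\hat w_t\|\le M\sqrt{\gamma t}$ and $\|v_k\|\le M\sqrt{\eta k}$;
\item $\EE(v_k)\le M^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By \eqref{eq:affine} each step is nonexpansive, and so is $\hat F$. Thus
\[
\|\hat w_{s+1}-w_{s+1}\|=\|\hat F(\hat w_s)-\hat F(w_s)+D_s\|\le\|\hat w_s-w_s\|+\|D_s\| .
\]
(ii): With $p=\scal wx$, and since $\eta\|x\|^2\le1$,
\[
\|F_z(w)\|^2-\|w\|^2\le2\eta p(y-p)+\eta(y-p)^2=\eta(y^2-p^2)\le\eta M^2 .
\]
Summing over $nt$ steps gives the first bound. By Jensen's inequality we also have $\|v_{k+1}\|^2\le\|v_k\|^2+\eta M^2$, which gives the second.

\noindent(iii): Write $v_{k+1}=v_k+\eta h$, with $h=\int(y-\scal{v_k}x)x\,d\rho$. Expanding the square,
\[
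\EE(v_{k+1})=\EE(v_k)-2\eta\|h\|^2+\eta^2\|Sh\|_\rho^2\le\EE(v_k),
\]
and $\EE(v_0)\le M^2$.
\end{proof}

\subsection{Proof of STEP 2}

\begin{lemma}\label{lem:pass}
If $s\in\N$ and $\kappa\gamma(s+1)\le n$, then $\E\exp\big(\|D_s\|/(3\sigma)\big)<6$.
\end{lemma}

\begin{proof}
Let $d_i=F_{z_i}\circ\dots\circ F_{z_1}(w_s)-v_{ns+i}$, so that $d_0=0$ and $d_n=D_s$. Fix $i\in\{1,\dots,n\}$ and write $v=v_{ns+i-1}$. By \eqref{eq:pop} and \eqref{eq:affine},
\[
d_i=(I-\eta T_{x_i})d_{i-1}+\xi_i,\qquad\xi_i=h_i-\E h_i,\qquad h_i=\eta\,(y_i-\scal v{x_i})\,x_i .
\]
Since $v$ is deterministic, $\xi_i$ is a centered function of $z_i$ alone. By Lemma~\ref{lem:det}(iii),
\[
\E\|\xi_i\|^2\le\E\|h_i\|^2\le\eta^2\kappa\,\EE(v)\le\eta^2\kappa M^2=\sigma^2/n,
\]
and in particular $\|\E h_i\|\le\sigma$. By Lemma~\ref{lem:det}(ii), $|\scal v{x_i}|\le M\sqrt{\kappa\gamma(s+1)}\le M\sqrt n$. Therefore $\|h_i\|\le\eta\sqrt\kappa M(1+\sqrt n)\le2\sigma$, and $\|\xi_i\|\le3\sigma$. Apply Lemma~\ref{lem:walk} with $A_i=\eta T_{x_i}$ and $\tau=\sigma$.
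\end{proof}

\subsection{Proof of STEP 3 -- sample error}

\begin{theorem}[Sample error]\label{thm:sample}
Let Assumption~\ref{ass:bound} hold, and let $\gamma\in\left]0,n\kappa^{-1}\right]$, $t\in\N^*$ and $\delta\in\left]0,1\right[$. With probability greater than $1-\delta$,
\[
\|\hat w_t-w_t\|\le3\sigma t\log\frac6\delta=\frac{3\sqrt\kappa M\gamma t}{\sqrt n}\log\frac6\delta .
\]
\end{theorem}

\begin{proof}
If $\kappa\gamma t>n$, Lemma~\ref{lem:det}(ii) already gives $\|\hat w_t-w_t\|\le2M\sqrt{\gamma t}\le2\sigma t$. Otherwise, Lemma~\ref{lem:det}(i), convexity of the exponential and Lemma~\ref{lem:pass} give
\[
\E\exp\frac{\|\hat w_t-w_t\|}{3\sigma t}\le\E\exp\bigg(\frac1t\sum_{s=0}^{t-1}\frac{\|D_s\|}{3\sigma}\bigg)\le\frac1t\sum_{s=0}^{t-1}\E\exp\frac{\|D_s\|}{3\sigma}<6,
\]
and Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of STEP 4 -- approximation error}

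\begin{lemma}[Approximation error]\label{lem:approx}
Let $\gamma\in\left]0,n\kappa^{-1}\right]$ and $t\in\N^*$.
\begin{enumerate}
\item As $\gamma t\to+\infty$, uniformly in $n$, we have $\|Sw_t-g_\rho\|_\rho\to0$ and, if $\mathcal O\ne\varnothing$, $\|w_t-w^\dagger\|\to0$.
\item Under Assumption~\ref{ass:source} with $r>0$, $\|Sw_t-g_\rho\|_\rho\le\big(\frac r{\gamma t}\big)^r\|g\|_\rho$.
\item Under Assumption~\ref{ass:source} with $r>1/2$, $\mathcal O\neq\varnothing$ and $\|w_t-w^\dagger\|\le\big(\frac{r-1/2}{\gamma t}\big)^{r-1/2}\|g\|_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S$ is compact, there are orthonormal bases $(\psi_j)$ of $(\ker S)^\perp$ and $(\varphi_j)$ of the closure of the range of $S$ such that $S\psi_j=\sqrt{\lambda_j}\,\varphi_j$, with $\lambda_j\in\left]0,\kappa\right]$. Write $g_\rho=\sum_jc_j\varphi_j$. By \eqref{eq:excess}, $\mathcal O=\{w:Sw=g_\rho\}$. So $\mathcal O\ne\varnothing$ if and only if $\sum_jc_j^2/\lambda_j<+\infty$, and then $w^\dagger=\sum_jc_j\lambda_j^{-1/2}\psi_j$.

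As $\int yx\,d\rho=S^*f_\rho=S^*g_\rho$, recursion \eqref{eq:pop} reads $v_{k+1}=v_k-\eta S^*(Sv_k-g_\rho)$. By induction, $v_k=\sum_j\big(1-(1-\eta\lambda_j)^k\big)c_j\lambda_j^{-1/2}\psi_j$. Since $0\le(1-\eta\lambda_j)^{nt}\le e^{-\gamma t\lambda_j}$,
\[
\|Sw_t-g_\rho\|_\rho^2\le\sum_je^{-2\gamma t\lambda_j}c_j^2,\qquad\|w_t-w^\dagger\|^2\le\sum_je^{-2\gamma t\lambda_j}\frac{c_j^2}{\lambda_j},
\]
the latter when $\mathcal O\ne\varnothing$. Dominated convergence gives (i). Under Assumption~\ref{ass:source}, $c_j=\lambda_j^r\scal g{\varphi_j}_\rho$, so $\sum_jc_j^2/\lambda_j$ is finite when $r>1/2$. Then (ii) and (iii) follow from Bessel's inequality and the bound $\lambda^ae^{-\gamma t\lambda}\le(a/(\gamma t))^a$, used with $a=r$ and $a=r-1/2$. This bound is the inequality $u\le e^u$ at $u=\gamma t\lambda/a$, raised to the power $a$.
\end{proof}

\subsection{STEP 5: proof of the main results}

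\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Apply Theorem~\ref{thm:sample} with $t=t^*(n)$ and $\delta=n^{-2}$, for $n\ge2$. By the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
\|\hat w_{t^*(n)}-w_{t^*(n)}\|\le3\sqrt\kappa M\,\frac{\gamma t^*(n)\log(6n^2)}{\sqrt n},
\]
which tends to zero by \eqref{eq:stop}. The approximation errors tend to zero by Lemma~\ref{lem:approx}(i). Both claims now follow from \eqref{eq:decrisk} and \eqref{eq:decnorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:approx}(iii) shows that $\mathcal O\ne\varnothing$. Since $\gamma\le\kappa^{-1}$, the bound in Theorem~\ref{thm:sample} is at most $Ct/\sqrt n$. Inserting it and Lemma~\ref{lem:approx}(iii) in \eqref{eq:decnorm} gives (i). For (ii), use $n^{\frac1{2r+1}}\le t^*(n)\le2n^{\frac1{2r+1}}$ and $\frac1{2r+1}-\frac12=-\frac{r-1/2}{2r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
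The bound in Theorem~\ref{thm:sample} is at most $Kt/\sqrt{\kappa n}$. Inserting it and Lemma~\ref{lem:approx}(ii) in \eqref{eq:decrisk} gives (i). For (ii), use $n^{\frac1{2r+2}}\le t^*(n)\le2n^{\frac1{2r+2}}$.
\end{proof}

\section{A sharp bound for the risk}\label{sec:sharp}

Inequality \eqref{eq:decrisk} uses only the boundedness of $S$. Keeping $S$ in the estimate, and applying Lemma~\ref{lem:walk} once more, improves the rate.

\begin{theorem}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:risk}, suppose that $r\ge1/2$, and let $t^*(n)=\lceil n^{\frac1{2r+1}}\rceil$ and $\ell=\log(18/\delta)$. With probability greater than $1-\delta$,
\[
\EE(\hat w_{t^*(n)})-\inf_\hh\EE\le\bigg[(84M\ell^2)^2+2\Big(\frac r\gamma\Big)^{2r}\|g\|_\rho^2\bigg]n^{-\frac{2r}{2r+1}} .
\]
\end{theorem}

\begin{proof}
Write $t=t^*(n)$, and note that $t\le n$ and $t\le2\sqrt n$. Let $T=S^*S=\E T_{x_1}$, let $P=(I-\eta T)^n$, and let $\hat P=(I-\eta T_{x_n})\cdots(I-\eta T_{x_1})$ be the linear part of $\hat F$. The differences $\Delta_s=\hat w_s-w_s$ satisfy $\Delta_0=0$ and
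\[
\Delta_{s+1}=P\Delta_s+(\hat P-P)\Delta_s+D_s .
\]
For $k\in\N$,
\[
\|SP^k\|^2\le\sup_{0\le\lambda\le1/\gamma}\lambda e^{-2\gamma k\lambda}\le\sup_{0\le\lambda\le1/\gamma}\frac\lambda{1+\gamma k\lambda}=\frac1{\gamma(k+1)} .
\]
Set $\beta_s=(\gamma(t-s))^{-1/2}$ and $B=\sum_{s<t}\beta_s\le2\sqrt{t/\gamma}$. Unrolling the recursion and using Lemma~\ref{lem:det}(i),
\begin{equation}\label{eq:unroll}
\|S\Delta_t\|_\rho\le\sum_{s<t}\beta_s\|D_s\|+B\,\|\hat P-P\|\sum_{s<t}\|D_s\| .
\end{equation}
We claim that each of the inequalities
\[
\sum_{s<t}\|D_s\|\le3\sigma\ell t,\qquad\sum_{s<t}\beta_s\|D_s\|\le3\sigma\ell B,\qquad\|\hat P-P\|\le\frac{3\ell}{\sqrt n}
\]
fails with probability less than $\delta/3$. Since $\kappa\gamma t\le n$, the first two follow from Lemma~\ref{lem:pass}, convexity with the weights $1/t$ and $\beta_s/B$ respectively, and Markov's inequality. For the third, let $d_i=(I-\eta T_{x_i})\cdots(I-\eta T_{x_1})-(I-\eta T)^i$. Then $d_0=0$, $d_n=\hat P-P$, and
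\[
d_i=(I-\eta T_{x_i})d_{i-1}+\xi_i,\qquad\xi_i=\eta\,(T-T_{x_i})(I-\eta T)^{i-1}.
\]
In the Hilbert--Schmidt norm, which dominates the operator norm, $\|\eta T_{x_i}\|_{HS}\le1/n$. Hence $\|\xi_i\|_{HS}\le2/n$ and $\E\|\xi_i\|_{HS}^2\le1/n^2$. Lemma~\ref{lem:walk} applies in the space of Hilbert--Schmidt operators, with $\tau=n^{-1/2}$ and $A_i$ the left multiplication by $\eta T_{x_i}$, and Markov's inequality proves the claim.

When all three inequalities hold, \eqref{eq:unroll} and $\sigma B\le2M\sqrt{t/n}$ give
\[
\|S\Delta_t\|_\rho\le3\sigma\ell B\Big(1+\frac{3\ell t}{\sqrt n}\Big)\le6M\ell(1+6\ell)\sqrt{t/n}\le42M\ell^2\sqrt{t/n}.
\]
By \eqref{eq:excess}, the excess risk is at most $2\|S\Delta_t\|_\rho^2+2\|Sw_t-g_\rho\|_\rho^2$. It remains to use Lemma~\ref{lem:approx}(ii) and $n^{\frac1{2r+1}}\le t\le2n^{\frac1{2r+1}}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{CDV07}
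A.~Caponnetto and E.~De~Vito.
\newblock Optimal rates for the regularized least-squares algorithm.
\newblock {\em Found. Comput. Math.}, 7(3):331--368, 2007.

\bibitem{DM17}
A.~Durmus and \'E.~Moulines.
\newblock Nonasymptotic convergence analysis for the unadjusted Langevin algorithm.
\newblock {\em Ann. Appl. Probab.}, 27(3):1551--1587, 2017.

\bibitem{Eng96}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\newblock {\em Regularization of Inverse Problems}.
\newblock Kluwer, 1996.

\bibitem{HRS16}
M.~Hardt, B.~Recht, and Y.~Singer.
\newblock Train faster, generalize better: stability of stochastic gradient descent.
\newblock In {\em ICML}, 2016.

\bibitem{HNTW20}
D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward.
\newblock Matrix concentration for products.
\newblock {\em arXiv:2003.05437}, 2020.

\bibitem{LR17}
J.~Lin and L.~Rosasco.
\newblock Optimal rates for multi-pass stochastic gradient methods.
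\newblock {\em J. Mach. Learn. Res.}, 18:1--47, 2017.

\bibitem{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
\newblock Robust stochastic approximation approach to stochastic programming.
\newblock {\em SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem{NKK23}
K.~E. Nikolakakis, A.~Karbasi, and D.~Kalogerias.
\newblock Select without fear: almost all mini-batch schedules generalize optimally.
\newblock {\em arXiv:2305.02247}, 2023.

\bibitem{PRB18}
L.~Pillaud-Vivien, A.~Rudi, and F.~Bach.
\newblock Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes.
\newblock {\em arXiv:1805.10074}, 2018.

\bibitem{Pin94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem{RV15}
L.~Rosasco and S.~Villa.
\newblock Learning with incremental iterative regularization.
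\newblock In {\em Advances in Neural Information Processing Systems 28}, pages 1630--1638, 2015.
\newblock Numbering and constants are quoted from arXiv:1405.0042.

\bibitem{SMR21}
B.~Stankewitz, N.~M\"ucke, and L.~Rosasco.
\newblock From inexact optimization to learning via gradient concentration.
\newblock {\em arXiv:2106.05397}, 2021.

\bibitem{Yao07}
Y.~Yao, L.~Rosasco, and A.~Caponnetto.
\newblock On early stopping in gradient descent learning.
\newblock {\em Constr. Approx.}, 26(2):289--315, 2007.

\end{thebibliography}
\end{document}
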